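# Knowing the Laws: A Short Completeness Proof for a Corrected Logic of Epistemic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbero, Schulz, Smets, Velázquez-Quesada and Xie proposed an axiom system for one agent's knowledge, public announcements and non-nested interventions, over recursive causal models with a finite signature. Their completeness theorem needs a correction. As printed in arXiv:2010.16217, it fails whenever some endogenous variable has at least two values, because the system does not prove that the agent knows the causal laws. This paper gives a short, self-contained proof of strong completeness once that principle is added. The same proof shows that the unmodified system is strongly complete for models in which the laws may be unknown. The induction on interventions that dominates the original argument is replaced by one equation.

**Keywords:** causal reasoning, epistemic logic, interventions, public announcements, completeness.

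## 1 Introduction

Structural equations give a precise meaning to claims about what would happen under an intervention, and the logic of such claims is well understood [5, 6]. Barbero, Schulz, Smets, Velázquez-Quesada and Xie [1] combined this logic with knowledge and public announcements. Their *epistemic causal models* consist of one recursive system of causal laws over a finite signature, together with the valuations that an agent considers possible. Their main result [1, Theorems 1 and 2] states that a system $\mathsf L_{PAKC}$ is sound and complete for these models, in a language without nested interventions.

The purpose of this paper is to simplify the proof. First, however, the statement has to be repaired, as the following situation shows.

**Example 1.** A room has a switch $X$ and a lamp $Y$, both off. Turning on the switch would light the lamp. A visitor sees both, but cannot tell whether the lamp follows the switch or stays dark whatever is done.

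If $X$ and $Y$ are the only variables and $Y$ is endogenous, then
$$[X{=}1]Y{=}1\;\to\;K[X{=}1]Y{=}1$$
is valid in epistemic causal models, since all of the agent's alternatives share one law for $Y$. The visitor falsifies this formula. Yet her situation, as will be seen, satisfies every theorem of $\mathsf L_{PAKC}$. So the formula is not derivable, and **the completeness theorem is false as printed**.

What is missing is a scheme KL saying that the agent knows the laws. Any complete extension of the system must prove KL, and we show that adding it suffices. The result covers every finite signature, the whole language of [1], and arbitrary sets of premises. No priority is claimed for KL: as far as I recall, it occurs under this name in the sequel [2], whose text I have not been able to consult.

The main simplification is in the causal part of the proof. A maximally consistent set names an outcome for each intervention, and one must show that these are the outcomes of a causal model. Following Halpern [6], the proof in [1] does so by induction on the number of endogenous variables left untouched. We instead substitute the named outcome into the structural equations. The composition axiom says that it solves them, and recursive equations have only one solution.

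**Outline.** Sections 2 and 3 fix the models and the language. Section 4 presents the axioms, proves soundness, shows that KL is needed, and states the completeness theorem. Section 5 compares the argument with earlier ones, and Section 6 concludes. The completeness proof is given in full in Appendix A. No result of [1] is used.

## 2 The standard causal modelling approach

Fix a signature $\mathcal S=\langle\mathcal U,\mathcal V,\mathcal R\rangle$. Here $\mathcal U$ and $\mathcal V$ are disjoint finite sets of *exogenous* and *endogenous* variables, and each variable $X$ has a finite non-empty range $\mathcal R(X)$.

An *assignment* is a partial function $a$ on the variables with $a(X)\in\mathcal R(X)$. Thus $a$ stands for the expression $\vec X{=}\vec x$ of [1], with the usual convention that the order of its entries is immaterial. For $Z\notin\operatorname{dom}a$, we write $a,Z{=}z$ for the extension of $a$ sending $Z$ to $z$. A *valuation* is a total assignment. A *$Z$-input* is an assignment to exactly the variables other than $Z$. The $Z$-input contained in a valuation $s$ is written $s^{-Z}$.

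**Definition 1 (Causal model).** A set of *structural functions* $\mathcal F$ contains, for each $V\in\mathcal V$, a map $f_V$ from $V$-inputs to $\mathcal R(V)$. A variable $X\ne V$ is a *parent* of $V$, written $X\hookrightarrow_{\mathcal F}V$, if $f_V$ takes different values on two inputs that differ only at $X$. The set $\mathcal F$ is *recursive* if $\hookrightarrow_{\mathcal F}$ has no cycles.

A *causal model* is a pair $M=\langle\mathcal F,\mathcal A\rangle$, where $\mathcal F$ is recursive and $\mathcal A$ is a valuation with $\mathcal A(V)=f_V(\mathcal A^{-V})$ for all $V\in\mathcal V$.

**Definition 2 (Intervention).** Given a causal model $M=\langle\mathcal F,\mathcal A\rangle$ and an assignment $a$, let $M_a=\langle\mathcal F_a,\mathcal A_a\rangle$. The set $\mathcal F_a$ arises by replacing $f_V$ with the constant $a(V)$ for each endogenous $V\in\operatorname{dom}a$. The valuation $\mathcal A_a$ is the unique $s$ such that

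- **(I1)** $s(X)=a(X)$ for $X\in\operatorname{dom}a$;
- **(I2)** $s(U)=\mathcal A(U)$ for $U\in\mathcal U\setminus\operatorname{dom}a$;
- **(I3)** $s(V)=f_V(s^{-V})$ for $V\in\mathcal V\setminus\operatorname{dom}a$.

There is one condition for each variable, and $f_V$ depends only on the parents of $V$. Solving the conditions in an order that puts parents first therefore gives exactly one $s$. An intervention creates no new parents, so $M_a$ is again a causal model. Also $M_\emptyset=M$, and (I1) and (I3) give
$$\mathcal A_b(V)=f_V(b)\qquad\text{for every } V\in\mathcal V\text{ and every $V$-input } b.\tag{1}$$

## 3 Epistemic causal models

It is convenient to define the semantics on a class large enough to contain Example 1. This class is the analogue of the generalized causal teams of Barbero and Yang [3].

**Definition 3 (Epistemic causal model).** A *generalized model* is a non-empty set $E$ of causal models. It is an *epistemic causal model* if all its members have the same structural functions.

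The triple $\langle\mathcal S,\mathcal F,\mathcal T\rangle$ of [1] corresponds to the set $\{\langle\mathcal F,\mathcal A\rangle\mid\mathcal A\in\mathcal T\}$. On such sets, the following semantics is that of [1].

**Definition 4 (Language).** The language $\mathcal L_{PAKC}$ is given by
$$\phi::=Z{=}z\mid\neg\phi\mid\phi\wedge\phi\mid K\phi\mid[\phi!]\phi\mid[a]\gamma,$$
where $z\in\mathcal R(Z)$, $a$ is an assignment, and $\gamma$ is a formula without intervention operators. The formula $[\emptyset]\gamma$ is identified with $\gamma$. An *atom* is a formula $[a]Z{=}z$; in particular, each equation $Z{=}z$ is an atom.

**Definition 5 (Semantics).** Let $E$ be a generalized model and $M=\langle\mathcal F,\mathcal A\rangle\in E$. The Boolean clauses are classical, and
$$
\begin{array}{lll}
(E,M)\models Z{=}z&\text{iff}&\mathcal A(Z)=z,\\
(E,M)\models K\phi&\text{iff}&(E,N)\models\phi\text{ for all }N\in E,\\
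(E,M)\models[\psi!]\phi&\text{iff}&(E,M)\not\models\psi\text{ or }(E^\psi,M)\models\phi,\\
(E,M)\models[a]\gamma&\text{iff}&(E_a,M_a)\models\gamma,
\end{array}
$$
where $E^\psi=\{N\in E\mid(E,N)\models\psi\}$ and $E_a=\{N_a\mid N\in E\}$.

For distinct variables $X$ and $Z$, let $X\rightsquigarrow Z$ be the disjunction of all formulas
$$[b]Z{=}z\;\wedge\;[b']Z{=}z'$$
in which $z\neq z'$ and $b,b'$ are $Z$-inputs differing exactly at $X$. An empty disjunction is read as a contradiction. By (1) and (I2), $X\rightsquigarrow Z$ holds at $(E,M)$ if and only if $Z$ is endogenous and $X\hookrightarrow_{\mathcal F}Z$.

## 4 Axiomatization

Table 1 restates the system $\mathsf L_{PAKC}$ of [1], from now on abbreviated as $\mathsf L$.

| Name | Axiom or rule |
|---|---|
| P, MP | Instances of tautologies; modus ponens |
| HP1 | $[a]Z{=}z\to\neg[a]Z{=}z'$, for $z\neq z'$ |
| HP2 | $\bigvee_{z\in\mathcal R(Z)}[a]Z{=}z$ |
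| HP3 (composition) | $([a]Z{=}z\wedge[a]W{=}w)\to[a,Z{=}z]W{=}w$ |
| HP4 (effectiveness) | $[a,Z{=}z]Z{=}z$ |
| HP5 (reversibility) | $([a,Z{=}z]W{=}w\wedge[a,W{=}w]Z{=}z)\to[a]W{=}w$, for $W\ne Z$ |
| HP6 (recursiveness) | $(Z_0\rightsquigarrow Z_1\wedge\dots\wedge Z_{k-1}\rightsquigarrow Z_k)\to\neg(Z_k\rightsquigarrow Z_0)$ |
| RH1 | $[a](\gamma_1\wedge\gamma_2)\leftrightarrow([a]\gamma_1\wedge[a]\gamma_2)$ |
| RH2 | $[a]\neg\gamma\leftrightarrow\neg[a]\gamma$ |
| EX | $U{=}u\leftrightarrow[a]U{=}u$, for $U\in\mathcal U\setminus\operatorname{dom}a$ |
| K | $K(\phi\to\psi)\to(K\phi\to K\psi)$ |
| T | $K\phi\to\phi$ |
| 4 | $K\phi\to KK\phi$ |
| 5 | $\neg K\phi\to K\neg K\phi$ |
| N | From $\vdash\phi$ infer $\vdash K\phi$ |
| CM | $[a]K\gamma\leftrightarrow K[a]\gamma$ |
| RP1 | $[\psi!][a]Z{=}z\leftrightarrow(\psi\to[a]Z{=}z)$ |
| RP2 | $[\psi!]\neg\phi\leftrightarrow(\psi\to\neg[\psi!]\phi)$ |
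| RP3 | $[\psi!](\phi\wedge\chi)\leftrightarrow([\psi!]\phi\wedge[\psi!]\chi)$ |
| RP4 | $[\psi!]K\phi\leftrightarrow(\psi\to K(\psi\to[\psi!]\phi))$ |
| RE | From $\vdash\psi_1\leftrightarrow\psi_2$ infer $\vdash\phi\leftrightarrow\phi'$, where the formula $\phi'$ results from $\phi$ by replacing occurrences of $\psi_1$ outside announcement brackets with $\psi_2$ |

*Table 1: The system $\mathsf L$.*

The additional scheme is
$$\text{KL:}\qquad[b]V{=}v\;\to\;K[b]V{=}v\qquad\text{for }V\in\mathcal V\text{ and }b\text{ a $V$-input.}$$

In either system, $\Sigma\vdash\phi$ means that $(\sigma_1\wedge\dots\wedge\sigma_n)\to\phi$ is a theorem for some $\sigma_1,\dots,\sigma_n\in\Sigma$, with $n\geq 0$. A system is *strongly complete* for a class of models if $\Sigma\vdash\phi$ whenever $\phi$ holds at every pointed model of the class that satisfies $\Sigma$.

**Proposition 1.** *A pointed generalized model $(E,M)$ satisfies all instances of KL if and only if $E$ is an epistemic causal model.*

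*Proof.* By (1), the instances say that whenever $f_V(b)=v$ in $M$, the same holds in every member of $E$. ∎

**Theorem 1 (Soundness).** *The system $\mathsf L$ is sound for generalized models, and $\mathsf L+\mathrm{KL}$ is sound for epistemic causal models.*

*Proof.* HP1 and HP2 hold because $\mathcal A_a$ is a valuation. HP4 and EX express (I1) and (I2), and HP6 expresses recursiveness.

For HP3, suppose $\mathcal A_a(Z)=z$. Then $\mathcal A_a$ meets (I1)–(I3) for the assignment $a,Z{=}z$, so $\mathcal A_{a,Z=z}=\mathcal A_a$. Under the antecedent of HP5, this observation gives
$$\mathcal A_{a,Z=z}=\mathcal A_{a,Z=z,W=w}=\mathcal A_{a,W=w}.$$
By its first description, this valuation meets the conditions for $a$ at every variable other than $Z$. By its last, it meets the condition at $Z$ too. So it is $\mathcal A_a$, and $\mathcal A_a(W)=w$.

RH1 and RH2 hold because an intervention is a total function on pointed models. CM holds because $E_a$ is the image of $E$. Axioms K, T, 4 and 5 hold because $K$ quantifies over all of $E$. In RP1–RP4, both sides are true when $\psi$ is false. When $\psi$ is true, RP2–RP4 unfold Definition 5, and RP1 holds because the truth of an atom depends on $M$ alone.

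MP and N preserve validity in either class. So does RE, by induction on $\phi$, since the semantic clauses never lead out of the class. Finally, KL is covered by Proposition 1. ∎

**Proposition 2.** *If some endogenous variable has at least two values, then $\mathsf L$ is not complete for epistemic causal models.*

*Proof.* Take causal models $M$ and $M'$ whose structural functions are all constant, with different constants for that variable. By Proposition 1, some instance of KL fails at $(\{M,M'\},M)$. By Theorem 1, this instance is not a theorem of $\mathsf L$, although it is valid in epistemic causal models. ∎

The gap in [1] lies in the case for $K$ of its truth lemma (Lemma 2 there). Its canonical model keeps only the maximally consistent sets that have one given set of structural functions. Without KL, the sets witnessing a formula $\neg K\chi$ may all have been discarded.

**Theorem 2 (Completeness).** *For every finite signature and the language $\mathcal L_{PAKC}$:*

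*(i) $\mathsf L$ is strongly complete for generalized models;*

*(ii) $\mathsf L+\mathrm{KL}$ is strongly complete for epistemic causal models.*

*Both statements remain true if HP5 is omitted.*

*Proof.* See Appendix A. ∎

If every endogenous variable has a single value, the two classes of models coincide, and (i) gives the statement printed in [1]. By Proposition 2, these are the only signatures for which that statement holds.

## 5 Discussion

The closest arguments are those of [1] and [6], from which we take the definition of the canonical structural functions. To show that these functions produce the right outcomes, [1] first checks that the actual valuation complies with them (Proposition 4(ii) there) and derives a converse of composition (Lemma 1 there). It then runs an induction on the number of non-intervened endogenous variables (Proposition 5 there). That induction has two base cases and a separate argument for each direction of its step, one of which uses reversibility.

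All of this is replaced by equation (3) in the appendix, which treats every intervention at once, the empty one included. Reversibility plays no role. Its redundancy for recursive models was already known [5, 6]; here it does not even have to be derived.

Ibeling and Icard [7, Theorem 2] also do without reversibility, in a completeness proof for a language with no epistemic operators. They choose a causal order, define each function from the earlier variables, and argue by induction along the order. That requires a further use of the axioms to discard interventions on later variables. Here the functions take all other variables as arguments, so nothing has to be discarded, and an order is needed only to see that Definition 2 makes sense. The observation behind (3) has a semantic counterpart in their conversion of simulation programs into structural equations [7, proof of Theorem 1]. The present proof applies it directly to a maximally consistent set.

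The other ingredients are standard. Reduction axioms for announcements go back to Plaza [8], and their inside-out use with replacement of equivalents is studied by Wang and Cao [9]. In [1] the reduction takes two translations, with 23 clauses and an intermediate language. Simplifying the scope of an operator before moving the operator makes one structural induction enough, and no case arises in which an intervention meets an announcement. The treatment of $K$ is the usual one for S5 [4].

Proving completeness first for uncertain laws, and then adding axioms that make the laws uniform, is the strategy of Barbero and Yang [3] for causal teams. Here it means that the canonical model never has to compare the structural functions of two maximally consistent sets.

## 6 Conclusions

Over finite signatures and recursive laws, the system printed in [1] axiomatizes an agent who may be uncertain about the laws as well as about the values. Adding KL gives the intended logic of epistemic causal models. Both facts follow from one construction, whose causal content is that the outcomes named by a maximally consistent set solve the equations named by the same set.

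## A Appendix: Proof of Theorem 2

Throughout, derivability and consistency refer to $\mathsf L$ without HP5.

### A.1 From $\mathcal L_{PAKC}$ to static formulas

Call a formula *static* if it is built from atoms by $\neg$, $\wedge$ and $K$.

**Lemma 1.** *Every formula $\phi$ is provably equivalent to a static formula $\phi^\circ$, which is intervention-free if $\phi$ is.*

*Proof.* By induction on $\phi$. Equations are static, and the cases for $\neg$, $\wedge$ and $K$ follow by RE.

**Case $[a]\gamma$.** Since $\gamma^\circ$ is intervention-free, $[a]\gamma^\circ$ is a formula, and by RE it is equivalent to $[a]\gamma$. Using RH2, RH1, CM and RE, move $[a]$ to ever smaller subformulas of $\gamma^\circ$, until it stands only in front of equations. The result is static.

**Case $[\psi!]\chi$.** By RE, this is equivalent to $[\psi!]\chi^\circ$. Using RP2–RP4 and RE, move $[\psi!]$ to ever smaller subformulas of $\chi^\circ$, and remove it at the atoms by RP1. The result is built by $\neg$, $\wedge$ and $K$ from atoms of $\chi^\circ$ and copies of $\psi$. These copies lie outside announcement brackets, so RE replaces them with $\psi^\circ$. This gives a static formula whose atoms all come from $\chi^\circ$ or $\psi^\circ$, so no intervention has been introduced. ∎

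### A.2 The canonical model

**Lemma 2.** *For each maximally consistent set $\Gamma$ there is a causal model $M^\Gamma=\langle\mathcal F,\mathcal A\rangle$ such that, for every atom,*
$$[a]Z{=}z\in\Gamma\quad\text{iff}\quad\mathcal A_a(Z)=z.$$

*Proof.* By HP1 and HP2, each assignment $a$ determines a valuation $s_a$ by
$$s_a(Z)=z\quad\text{iff}\quad[a]Z{=}z\in\Gamma.$$
HP4 says that $a\subseteq s_a$. HP3 says that extending $a$ by an entry of $s_a$ leaves $s_a$ unchanged. Adding entries one at a time, we get
$$a\subseteq b\subseteq s_a\quad\Longrightarrow\quad s_b=s_a.\tag{2}$$

Put $\mathcal A:=s_\emptyset$, and $f_V(b):=s_b(V)$ for each $V\in\mathcal V$ and each $V$-input $b$. If $X\hookrightarrow_{\mathcal F}V$, then one of the disjuncts of $X\rightsquigarrow V$ is in $\Gamma$. Hence $\mathcal F$ is recursive by HP6.

Now $s_a$ satisfies (I1) by HP4, and (I2) by EX. For (I3), take $V\in\mathcal V\setminus\operatorname{dom}a$ and let $b=s_a^{-V}$. Then $a\subseteq b\subseteq s_a$, so (2) yields
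$$s_a(V)=s_b(V)=f_V(s_a^{-V}).\tag{3}$$
For $a=\emptyset$, this shows that $\langle\mathcal F,\mathcal A\rangle$ is a causal model. For arbitrary $a$, uniqueness in Definition 2 then gives $s_a=\mathcal A_a$. ∎

Fix a maximally consistent set $\Gamma$. Let $C$ be the collection of maximally consistent sets that contain exactly the same formulas of the form $K\theta$ as $\Gamma$. Since $\Gamma\in C$, the set $E:=\{M^\Delta\mid\Delta\in C\}$ is a generalized model.

**Lemma 3 (Truth lemma).** *For all $\Delta\in C$ and all formulas $\phi$, we have $\phi\in\Delta$ if and only if $(E,M^\Delta)\models\phi$.*

*Proof.* By Lemma 1 and soundness, we may assume that $\phi$ is static. Argue by induction on $\phi$. Atoms are covered by Lemma 2, and the Boolean cases by maximal consistency. For $K\chi$, the induction hypothesis reduces the claim to
$$K\chi\in\Delta\quad\text{iff}\quad\chi\text{ belongs to every member of }C.$$
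If $K\chi\in\Delta$, then every member of $C$ contains $K\chi$, and hence $\chi$ by T.

If $K\chi\notin\Delta$, then $\{\theta\mid K\theta\in\Delta\}\cup\{\neg\chi\}$ is consistent. Otherwise $\vdash(\theta_1\wedge\dots\wedge\theta_n)\to\chi$ with each $K\theta_i\in\Delta$, and N and K would put $K\chi$ in $\Delta$. Extend this set to a maximally consistent $\Delta'$. By axiom 4, $\Delta'$ contains each $K\theta$ in $\Delta$; by axiom 5, it contains each $\neg K\theta$ in $\Delta$. So $\Delta'\in C$, and $\chi\notin\Delta'$. ∎

*Proof of Theorem 2.* (i) If $\Sigma\nvdash\phi$, extend $\Sigma\cup\{\neg\phi\}$ to a maximally consistent set $\Gamma$. By Lemma 3, $(E,M^\Gamma)$ satisfies $\Sigma$ and falsifies $\phi$.

(ii) Suppose $\Sigma$ entails $\phi$ over epistemic causal models. By Proposition 1, $\Sigma$ together with the instances of KL entails $\phi$ over generalized models. By (i), $\phi$ is derivable from $\Sigma$ and these instances, and hence from $\Sigma$ once KL is added to the system. ∎
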